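\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal N}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\la}{\lambda}
\newcommand{\loc}{{\mathrm{loc}}}
\newcommand{\CV}{{\mathrm{CV}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\psorm}{p_{\mathrm{SORM}}}
\newcommand{\us}{{\mathcal U}}
\numberwithin{equation}{section}

\title{An elementary proof of the localized error bound for\\ geometry-informed importance sampling}
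\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GeoIS is an importance sampler for Gaussian rare events, built from the quadratic approximation to the event boundary at the instanton. Wang, Katsevich and Tong bounded its localized relative mean-squared error explicitly in terms of dimension, rarity and boundary geometry. We give a short, elementary proof of their full theorem under their hypotheses: a nondegenerate instanton, a one-sided $C^4$ boundary near it, local cap and no-return conditions, an admissible localization radius, and a rarity parameter at least twice the dimension. The difficult step is an exponential moment of the Taylor remainder of the boundary. We treat the radius and the direction of the Gaussian sample separately. Jensen's inequality under a tilted law handles the radius, and an algebraic identity for cubic forms handles the direction. The proof needs no Lipschitz concentration theorem, gradient estimate or Wick expansion, and it does not split the local region into a ball and an annulus. It also doubles the permitted variation of the boundary curvature, removes one term from the exponent in the bounds, and improves the decay rate of the localization bias.
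\end{abstract}

\section{Introduction}
Many questions in reliability and risk assessment ask for a very small probability $p=\pi(D)$, where $\pi$ is a Gaussian distribution on $\R^{d+1}$ and $d$ is large. When $D$ has a unique most likely point, the \emph{instanton}, one can replace the boundary of $D$ by its quadratic approximation there. This leads to the second-order reliability (SORM) formula~\cite{breitung},
\begin{equation}\label{psorm}
\psorm=\frac{e^{-\la/2}}{\sqrt{2\pi\la\det H}}.
\end{equation}
Here $\la$ is the squared distance from the Gaussian mean to the instanton, in units of the standard deviation, and $H$ records the curvature of the boundary. In high dimensions, the accuracy of~\eqref{psorm} generically requires $d^2\ll\la$~\cite{KK}. When this fails, the same geometric information can still guide an importance sampler.

\paragraph{Prior work in our setting.}
Proposals that are Gaussian along the boundary and exponential across it go back to Maes, Breitung and Dupuis~\cite{maes}. Katsevich and Katsevich~\cite{KK} bounded the total variation distance from such a proposal to the conditional law of $\pi$ on $D$. Wang, Katsevich and Tong~\cite{WKT} added a second exponential component below the approximate boundary, which removes the bias, and named the method GeoIS. Li, Reimann, Schorlepp and Stadler~\cite{LRSS} independently introduced essentially the same sampler and analyzed it in fixed dimension.

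The main theorem of~\cite{WKT}, Proposition~2.6 there, concerns an estimator $\hat p_\loc$ that discards lower-component samples beyond a tangential radius $\kappa$. With $N$ samples and mixture weight $w$, it states that $\hat p_\loc$ equals the GeoIS estimator with probability at least $1-Ne^{-\la\kappa^2/4}$, and that
\begin{equation}\label{intro:CV}
\E\left[\left(\frac{\hat p_\loc}{p}-1\right)^2\right]=\frac1N\left(w^{-1}-1+\frac{\epsilon_+}{w}+\frac{\epsilon_-}{1-w}\right)+\mathcal E_{\exp},
\end{equation}
with explicit bounds on $\epsilon_\pm$ and $\mathcal E_{\exp}$. The hypotheses are two geometric assumptions on $D$, the bound $\la\geq2(d+1)$, and admissibility of $\kappa$; all are recalled in Section~\ref{sec:main}. The proof in~\cite{WKT} is the only earlier one we know.

\paragraph{Our result.}
We reprove this theorem using Taylor's theorem in one variable, the inequalities of Jensen and Markov, and basic properties of Gaussian vectors. Our version, Proposition~\ref{prop:main}, is slightly stronger. Admissibility limits the variation of the boundary curvature by a parameter $\rho$, and we allow $\rho<1$ in place of $\rho<1/2$, keeping the other hypotheses. Remark~\ref{rk:compare} lists the differences.

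\subsection{Theoretical significance}
\paragraph{The challenge of the exponential moment.}
Let $X$ be the tangential part of a sample, and let $r$ be the error of the quadratic boundary approximation. The second moment of the weights involves the expectation of $e^{3\la r(X)}$ over the local region. Two things make this hard to bound. First, bounding the cubic part of $r$ by its operator norm loses a factor $\sqrt d$. Second, the local region can extend far beyond the typical length $\sqrt{d/\la}$ of $X$, and $\la r$ can be very large near its edge.

In~\cite[Appendix~D]{WKT}, Cauchy--Schwarz reduces the task to a second moment of $\la r$ and an expectation of $e^{6\la r}$. The former is estimated by Wick's formula. For the latter, the region is cut into a ball and an annulus at a tuned radius. The annulus is handled by a chi-square tail bound. The ball is handled by a quoted concentration theorem for Lipschitz functions of a Gaussian restricted to a convex set. That theorem in turn needs the mean of $r$, a lower bound on the mass of the ball, and a bound on $\nabla r$, obtained through Banach's theorem on symmetric multilinear forms.

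\paragraph{Our analysis.}
The first difficulty concerns only the direction of $X$, and the second only its radius. These are independent, so each difficulty can be settled alone. Along a fixed ray, we tilt the law of the radius by $e^{3\la|r|}$. A crude quadratic bound on $r$ shows that the tilted radius is still of order at most $\sqrt{d/\la}$, and Jensen's inequality then bounds the integral over the whole ray (Lemma~\ref{lma:radius}). What remains is a cubic form at a uniformly random unit vector. At a Gaussian point, a cubic form is the conditional expectation of an expression that is \emph{linear} in one of two independent Gaussian vectors. This recovers the factor $\sqrt d$ in all moments at once (Lemma~\ref{lma:direction}).

These two lemmas, each proved in a few lines, replace all the steps listed above. The same pointwise bound on $r$ also gives the lower bound on $p$, so no separate estimate of the mean or second moment of $r$ is needed. The restriction $\rho<1/2$ came from doubling the exponent in Cauchy--Schwarz, and it disappears with that step.

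\paragraph{Sources of the ideas.}
The outer structure of the argument is that of~\cite{WKT}, and we reprove it in condensed form. This includes the density factorization, the reduction to three scalar quantities, the use of Jensen's inequality on a strip, and the geometric tail estimate. Dehaene~\cite{dehaene} separated radius from direction to study Laplace approximations of log-concave densities, using a log-Sobolev inequality on each ray. Jensen's inequality under a tilted law is the classical Gibbs--Bogoliubov argument. Up to its constant, Lemma~\ref{lma:direction} is a standard consequence of concentration on the sphere~\cite{ledoux}. Our direct proof of it is an instance of decoupling~\cite{kwapien,AG}, of the one-variable kind studied in~\cite{OZ,CMS}. Our contribution is to combine these devices into a short proof of the bounds in~\eqref{intro:CV}. No result from these works is assumed.

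\subsection*{Organization}
Section~\ref{sec:main} describes the setting and the estimator and states the guarantee. Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclude} concludes. Appendix~\ref{app:gauss} proves the two Gaussian lemmas.

\subsection*{Notation}
A measure and its Lebesgue density share a symbol, and $\|\cdot\|$ is the Euclidean norm. For $H\succ0$ and $s>0$, put
\[
\|\nabla^jf(x)\|_H=\sup_{\|H^{1/2}v\|=1}\left|\frac{d^j}{dt^j}f(x+tv)\Big\vert_{t=0}\right|,\qquad
\us_s=\{x\in\R^d:\|H^{1/2}x\|\leq s\}.
\]
The constant $C$ and the constants implicit in $\lesssim$ and $\mathcal O$ depend only on their subscripts, if any, and may change from line to line. Throughout, $\xi\sim\N(0,1)$.

\section{Main results}\label{sec:main}
The setting, the estimator and the assumptions below are those of~\cite[Section~2]{WKT}, written in the normalized coordinates of that paper.

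\subsection{Set-up}
Let $d\geq1$, and let $p$ be the probability of a measurable set $D_0\subset\R^{d+1}$ under $\N(0_{d+1},\la_0^{-1}I_{d+1})$. Suppose $D_0$ has a unique point $u^*$ of minimal norm, with $\ell=\|u^*\|>0$. Rotate $u^*$ to $(0_d,\ell)$, divide by $\ell$, and subtract $(0_d,1)$. If $D$ is the image of $D_0$, then
\[
p=\pi(D),\qquad \pi=\N\bigl((0_d,-1),\la^{-1}I_{d+1}\bigr),\qquad \la=\ell^2\la_0,
\]
and the instanton is at the origin. We write points as $(x,t)\in\R^d\times\R$.

\begin{assumption}[Smooth one-sided boundary]\label{assume:bdy}
There are an open set $V\ni0_d$, a function $\phi\in C^4(V)$ and a number $\mu>0$ such that $\phi(0_d)=0$, $H:=I_d+\nabla^2\phi(0_d)\succ0$, and for all $x\in V$,
\begin{align}
\phi(x)\leq t\leq\phi(x)+\mu\quad&\Longrightarrow\quad(x,t)\in D,\tag{strip}\\
(x,t)\in D\quad&\Longrightarrow\quad t\geq\phi(x).\tag{one-sidedness}
\end{align}
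\end{assumption}
In the notation of~\cite{WKT}, $V=V_0/\ell$, $\phi(x)=\phi_0(\ell x)/\ell$ and $\mu=\mu_0/\ell$. The strip condition gives $p>0$. Also $\nabla\phi(0_d)=0_d$, because $\|x\|^2+(1+\phi(x))^2$ is smallest at $x=0_d$. Define
\[
\hat\phi(x)=\tfrac12x^\top\nabla^2\phi(0_d)x,\qquad r=\hat\phi-\phi.
\]

\subsection{The GeoIS estimator}
Fix $w\in(0,1)$ and $N\geq1$. Take independent random variables
\begin{equation}\label{XYJ}
X\sim\N(0_d,(\la H)^{-1}),\qquad Y\sim\mathrm{Exp}(\la),\qquad J\sim\mathrm{Bernoulli}(w),
\end{equation}
where $Y$ has mean $1/\la$, and let $\varrho$ be the density of $X$. If $t=\hat\phi(x)+y$, then $\|x\|^2+(1+t)^2=1+x^\top Hx+2y+t^2$. Hence
\begin{equation}\label{key}
\pi(x,\hat\phi(x)+y)=\psorm\,\varrho(x)\,\la e^{-\la y}\,e^{-\frac\la2(\hat\phi(x)+y)^2},\qquad (x,y)\in\R^d\times\R.
\end{equation}
Let $(X_i,Y_i,J_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,J)$. GeoIS samples the points $(X_i,T_i)$, where $T_i=\hat\phi(X_i)+Y_i$ if $J_i=1$ and $T_i=\hat\phi(X_i)-Y_i$ if $J_i=0$. By~\eqref{key}, the importance sampling estimator is
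\[
\hat p_N=\frac{\psorm}{N}\sum_{i=1}^NW_i,\qquad
W_i=\1\{(X_i,T_i)\in D\}\,e^{-\la T_i^2/2}\left(\frac{J_i}{w}+\frac{1-J_i}{1-w}\,e^{2\la Y_i}\right).
\]
Its localization at radius $\kappa$ is
\[
\hat p_\loc=\frac{\psorm}{N}\sum_{i=1}^NW_i\,\1\{J_i=1\text{ or }X_i\in\us_\kappa\}.
\]

\subsection{Assumptions and error guarantee}
\begin{assumption}[Local cap and no return]\label{assume:no-return}
There are $r_1,\gamma>0$ such that $\us_{r_1}\subseteq V$ and
\begin{align}
r(x)&\leq\tfrac13x^\top Hx&&\text{for all }x\in\us_{r_1},\tag{local cap}\\
\|x\|^2+(1+t)^2&\geq1+\gamma&&\text{for all }(x,t)\in D\text{ with }x\notin\us_{r_1}.\tag{no return}
\end{align}
\end{assumption}
For $0\leq\kappa\leq r_1$ and $j=2,3,4$, let $\tau_j(\kappa)=\sup\{\|\nabla^j\phi(x)\|_H:\|H^{1/2}x\|\leq\kappa\}$.

\begin{definition}[Admissible radius]
We call $\kappa>0$ \emph{$\rho$-admissible} when
\begin{equation}\label{admit}
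\frac{12}{\la}\left(3d\log\frac\la d+2(1\vee\log\det H)\right)\leq\kappa^2\leq\min(r_1^2,3\gamma,4\mu),\qquad\kappa\tau_3(\kappa)\leq\rho.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{assume:bdy} and~\ref{assume:no-return} hold, let $\la\geq2(d+1)$, and let $\kappa$ be $\rho$-admissible for some $0<\rho<1$. Put
\[
\epsilon_2=\tau_2(0)\frac d{\sqrt\la},\qquad\epsilon_3=\tau_3(0)\frac d{\sqrt\la},\qquad\epsilon_4^2=\tau_4(\kappa)\frac{d^2}\la,\qquad\mathcal R_0=(\epsilon_2\vee\epsilon_3\vee\epsilon_4)^2.
\]
Then for all $N\geq1$ and $w\in(0,1)$,
\begin{align}
\Pp(\hat p_N=\hat p_\loc)&\geq1-Ne^{-\la\kappa^2/4},\label{main:prob}\\
\CV_\loc^2:=\E\left[\left(\frac{\hat p_\loc}p-1\right)^2\right]&=\frac1N\left(w^{-1}-1+\frac{\epsilon_+}w+\frac{\epsilon_-}{1-w}\right)+\mathcal E_{\exp},\label{main:decomp}
\end{align}
where $\epsilon_\pm$ depend on neither $N$ nor $w$, and
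\begin{align}
|\epsilon_+|&\lesssim_\rho e^{C_\rho\mathcal R_0}\left[\epsilon_3+\epsilon_2^2+\epsilon_4^2+\la^{-1}\right],\label{main:plus}\\
0\leq\epsilon_-&\lesssim_\rho e^{C_\rho\mathcal R_0}\left[\epsilon_3+\epsilon_4^2\right],\label{main:minus}\\
0\leq\mathcal E_{\exp}&\lesssim e^{C\mathcal R_0}\left[e^{-\la\kappa^2/18}+N^{-1}e^{-\la\kappa^2/36}\right].\label{main:exp}
\end{align}
When $\epsilon_2\vee\epsilon_3\vee\epsilon_4\leq\eta$, the factors $e^{C_\rho\mathcal R_0}$ and $e^{C\mathcal R_0}$ may therefore be dropped, provided the implicit constants also depend on $\eta$.
\end{proposition}

\begin{remark}[Comparison with the original statement]\label{rk:compare}
Proposition~2.6 of~\cite{WKT} assumes $\rho<1/2$. It has the larger exponent $\mathcal R=\mathcal R_0+\epsilon_4^4/d$ in place of $\mathcal R_0$, and the denominators $24$ and $48$ in place of $18$ and $36$. The quantities $\epsilon_\pm$ and $\mathcal E_{\exp}$ are the same in both statements, so Proposition~\ref{prop:main} contains that result. On the original range of $\rho$, all constants in~\eqref{main:plus}--\eqref{main:exp} can be taken absolute, by applying the proposition with $\rho=1/2$.
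\end{remark}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}
The hypotheses of the proposition are in force in this section. After fixing notation, we prove~\eqref{main:prob} in Section~\ref{subsec:loc} and the remaining claims in Section~\ref{subsec:MSE}.

\subsection{Set-up}
Let $X,Y,J$ be as in~\eqref{XYJ}. The rescaled boundary error is
\[
F=\la|r(X)|\ \text{ if }X\in\us_\kappa,\qquad F=0\ \text{ otherwise}.
\]
For $0<\alpha\leq1$, a Gaussian integral and Markov's inequality give
\begin{equation}\label{chi}
\E\,e^{(1-\alpha)\chi_k^2/2}=\alpha^{-k/2},\qquad\Pp(\chi_k^2\geq v)\leq\alpha^{-k/2}e^{-(1-\alpha)v/2}.
\end{equation}
Put $L=\log(\la/d)\geq\log2$. Since $d\leq2^{d-1}$, we have $\log\la=L+\log d\leq dL$. Thus~\eqref{admit} implies
\begin{equation}\label{kappa-large}
\la\kappa^2\geq36\,dL\geq36\log\la.
\end{equation}

\subsection{High-probability localization}\label{subsec:loc}
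We have $\la X^\top HX\sim\chi_d^2$. Taking $\alpha=1/4$ in~\eqref{chi} and using $2^d\leq e^{dL}\leq e^{\la\kappa^2/8}$, we get
\begin{equation}\label{exit}
\Pp(X\notin\us_\kappa)\leq2^de^{-3\la\kappa^2/8}\leq e^{-\la\kappa^2/4}.
\end{equation}
A union bound over the $N$ samples proves~\eqref{main:prob}.

\subsection{Relative MSE of the localized estimator}\label{subsec:MSE}
\paragraph{Preliminary error bounds.}
Following~\cite{WKT}, we reduce the problem to three numbers:
\[
a=\frac p{\psorm},\qquad b=\frac1p\,\pi\bigl(D\cap\{x\notin\us_\kappa,\ t<\hat\phi(x)\}\bigr),\qquad G=\E\,e^{3F}-1.
\]

\begin{lemma}[Reduction]\label{lma:reduce}
The identity~\eqref{main:decomp} holds with $\epsilon_\pm$ independent of $N$ and $w$, and with
\[
-2(b+G/a)\leq\epsilon_+\leq a^{-1}-1,\qquad0\leq\epsilon_-\leq G/a^2,\qquad0\leq\mathcal E_{\exp}\leq b^2+2b/N.
\]
\end{lemma}
\begin{proof}
Let $g(x,t)=\1\{(x,t)\in D\}e^{-\la t^2/2}\in[0,1]$, and set
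\[
W_+=g(X,\hat\phi(X)+Y),\qquad W_-=g(X,\hat\phi(X)-Y)\,e^{2\la Y}\1\{X\in\us_\kappa\}.
\]
Integrating~\eqref{key} over the parts of $D$ in $\{y\geq0\}$ and in $\{y<0,\ x\in\us_\kappa\}$ gives
\begin{equation}\label{mass}
\E W_++\E W_-=a(1-b).
\end{equation}
Define $\epsilon_+=a^{-2}\E[W_+^2]-1$ and $\epsilon_-=a^{-2}\E[W_-^2]$. The ratio $\hat p_\loc/p$ is the average of $N$ independent copies of
\[
R=\frac1a\left(\frac{JW_+}w+\frac{(1-J)W_-}{1-w}\right),\qquad\text{with}\quad\E R=1-b,\quad\E[R^2]=\frac{1+\epsilon_+}w+\frac{\epsilon_-}{1-w}.
\]
So $\CV_\loc^2=\Var(R)/N+b^2$, which is~\eqref{main:decomp} with $\mathcal E_{\exp}=b^2+(2b-b^2)/N$.

By one-sidedness, $W_-\neq0$ forces $\la Y\leq F$. Since $\la Y\sim\mathrm{Exp}(1)$ is independent of $F$,
\[
\E[W_-^j]\leq\E\int_0^Fe^{4y}e^{-y}\,dy\leq G,\qquad j=1,2.
\]
The case $j=2$ bounds $\epsilon_-$. Finally, $0\leq W_+\leq1$ gives $2W_+/a-1\leq(W_+/a)^2\leq W_+/a^2$. Take expectations and use $a(1-b)-G\leq\E W_+\leq a$, which follows from~\eqref{mass} and the case $j=1$. This bounds $\epsilon_+$ on both sides.
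\end{proof}

\paragraph{Quantitative estimates.}
It remains to estimate the three numbers.
\begin{lemma}\label{lma:quant}
With $\Delta=\epsilon_3+\epsilon_2^2+\epsilon_4^2+\la^{-1}$, we have
\begin{align}
\log(1+G)&\lesssim_\rho\epsilon_3+\epsilon_3^2+\epsilon_4^2,\label{G-bound}\\
a^{-1}&\leq e^{C\Delta},\label{a-bound}\\
ab&\leq5e^{-\la\kappa^2/36}\leq5/\la.\label{b-bound}
\end{align}
\end{lemma}

\paragraph{Mechanism 1: separating radius from direction.}
Write
\[
X=(Sd/\la)^{1/2}H^{-1/2}\Theta,
\]
where $S\sim\chi_d^2/d$ and $\Theta$ is independent of $S$ and uniform on the unit sphere of $\R^d$. We need one fact about each of these variables. Both are proved in Appendix~\ref{app:gauss}.

\begin{lemma}[Radius]\label{lma:radius}
Let $0<\rho<1$ and $m\geq0$. If $f$ is measurable and $0\leq f(s)\leq\min\{\frac{\rho d}2s,\ m(1+s^2)\}$ for all $s\geq0$, then $\E\,e^{f(S)}\leq e^{c_\rho m}$, where $c_\rho$ depends only on $\rho$.
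\end{lemma}

\begin{lemma}[Direction]\label{lma:direction}
Let $P$ be a homogeneous cubic polynomial on $\R^d$ with $|P|\leq\tau$ on the unit sphere. Then $\E|\sqrt d\,P(\Theta)|^k\leq\E|12\tau\xi|^k$ for every integer $k\geq1$.
\end{lemma}

Take $P(z)=\langle\nabla^3\phi(0_d),(H^{-1/2}z)^{\otimes3}\rangle$ and $\tau=\tau_3(0)$. Suppose $X\in\us_\kappa$, and put $h=\|H^{1/2}X\|=(Sd/\la)^{1/2}\leq\kappa$. Taylor's theorem on the segment from $0_d$ to $X$, with remainders of order three and four, gives
\[
|r(X)|\leq\tfrac16\tau_3(\kappa)h^3\leq\tfrac16\rho h^2,\qquad|r(X)|\leq\tfrac16|P(\Theta)|h^3+\tfrac1{24}\tau_4(\kappa)h^4.
\]
Multiply by $\la$ and use $S^{3/2}\leq1+S^2$. Since $F=0$ when $X\notin\us_\kappa$, we always have
\begin{equation}\label{envelope}
F\leq\min\left\{\frac{\rho d}6S,\ M(1+S^2)\right\},\qquad M:=\frac{d^{3/2}}{6\sqrt\la}|P(\Theta)|+\epsilon_4^2.
\end{equation}
The variable $M$ is independent of $S$. By Lemma~\ref{lma:direction}, each moment of $M-\epsilon_4^2$ is at most the same moment of $2\epsilon_3|\xi|$. For $v\geq0$ we have $\E\,e^{v|\xi|}=2\Pp(\xi\leq v)e^{v^2/2}\leq e^{v+v^2/2}$. Summing the exponential series, we obtain
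\begin{equation}\label{M-bounds}
\E M\leq2\epsilon_3+\epsilon_4^2,\qquad\log\E\,e^{cM}\leq c(2\epsilon_3+\epsilon_4^2)+2c^2\epsilon_3^2\quad\text{for all }c\geq0.
\end{equation}

\begin{proof}[Proof of~\eqref{G-bound}]
Given $\Theta$, the variable $3F$ is a function of $S$. By~\eqref{envelope}, it satisfies the hypothesis of Lemma~\ref{lma:radius} with $m=3M$. Hence $1+G\leq\E\,e^{3c_\rho M}$, and~\eqref{M-bounds} applies.
\end{proof}

\begin{proof}[Proof of~\eqref{a-bound}]
Let $\Omega=\{X\in\us_\kappa,\ Y\leq\mu\}$ and $q=\Pp(\Omega)$. By~\eqref{exit}, $\mu\geq\kappa^2/4$, \eqref{kappa-large} and $\la\geq4$,
\[
q\geq1-2e^{-\la\kappa^2/4}\geq1-1/\la\geq3/4.
\]
The set $D$ contains the strip $\{(x,\phi(x)+s):x\in\us_\kappa,\ 0\leq s\leq\mu\}$. Integrate~\eqref{key} over it, with $y=s-r(x)$, and apply Jensen's inequality:
\[
a\geq\E[e^{-\Lambda}\1_\Omega]\geq q\,e^{-\E[\Lambda\1_\Omega]/q},\qquad\text{where }\Lambda:=F+\tfrac\la2(\phi(X)+Y)^2\text{ on }\Omega.
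\]
On $\Omega$ we have $|\phi(X)|\leq|\hat\phi(X)|+F/\la$. Moreover, $\la\hat\phi(X)^2\leq\epsilon_2^2S^2$ by the definition of $\tau_2(0)$, and $F^2/\la\leq FS$ by~\eqref{envelope} and $d\leq\la$. Therefore
\[
\Lambda\1_\Omega\lesssim M(1+S^2)(1+S)+\epsilon_2^2S^2+\la Y^2.
\]
Convexity gives $\E[S^3]\leq\E[\xi^6]=15$, and $\la\E[Y^2]=2/\la$. So $\E[\Lambda\1_\Omega]\lesssim\Delta$, by independence and~\eqref{M-bounds}. Since also $\log(1/q)\leq2/\la$, this proves~\eqref{a-bound}.
\end{proof}

\paragraph{Mechanism 2: distance of the tail from the Gaussian mean.}
The last estimate is the tail argument of~\cite{WKT}, with a fixed Chernoff parameter.

\begin{proof}[Proof of~\eqref{b-bound}]
Every $(x,t)\in D$ with $x\notin\us_\kappa$ satisfies $\|x\|^2+(1+t)^2\geq1+\kappa^2/3$. If $x\notin\us_{r_1}$, this follows from no return and $\kappa^2\leq3\gamma$. If $x\in\us_{r_1}$, then one-sidedness and the local cap give
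\[
\|x\|^2+(1+t)^2\geq1+\|x\|^2+2\phi(x)=1+x^\top Hx-2r(x)\geq1+\tfrac13x^\top Hx.
\]
Thus $ab\,\psorm=bp\leq\Pp(\chi_{d+1}^2\geq\la(1+\kappa^2/3))$. Taking $\alpha=d/\la\leq1/2$ in~\eqref{chi} and recalling~\eqref{psorm}, we find
\[
(ab)^2\leq2\pi\exp\left(\log\det H+\bigl[\log\la+(d+1)L+d\bigr]-\la\kappa^2/6\right).
\]
The bracket equals $(d+2)L+\log d+d$. It is at most $4dL+1$, since $\log d+d\leq2(d-1)+1\leq3(d-1)L+1$. By~\eqref{admit}, $4dL+\log\det H\leq\la\kappa^2/9$. Hence $(ab)^2\leq2\pi e\cdot e^{-\la\kappa^2/18}$, which gives the first inequality in~\eqref{b-bound}. The second follows from~\eqref{kappa-large}.
\end{proof}

\paragraph{Completing the proof of Proposition~\ref{prop:main}.}
Since $\epsilon_3\leq1+\epsilon_3^2$, both $\Delta$ and the right side of~\eqref{G-bound} are at most $2+3\mathcal R_0$. Using $e^v-1\leq ve^v$ and $\epsilon_3^2\leq\epsilon_3e^{\mathcal R_0}$, we deduce from Lemma~\ref{lma:quant} that
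\[
a^{-1}\lesssim e^{C\mathcal R_0},\qquad a^{-1}-1\leq C\Delta e^{C\mathcal R_0},\qquad G\lesssim_\rho(\epsilon_3+\epsilon_4^2)e^{C_\rho\mathcal R_0},
\]
and $b\lesssim e^{C\mathcal R_0}e^{-\la\kappa^2/36}\leq e^{C\mathcal R_0}/\la$. Inserting these bounds in Lemma~\ref{lma:reduce} gives~\eqref{main:plus}--\eqref{main:exp}.\qed

\begin{remark}[The error of $\hat p_N$ on the localization event]
The introduction of~\cite{WKT} phrases the result through the event $A_N$ that no sample is discarded. That form follows as well. A given sample is discarded with probability $\omega\leq(1-w)e^{-\la\kappa^2/4}$, and its copy of $R$ is then zero. Conditionally on this, $\hat p_\loc/p-\E R$ has second moment $[(\E R)^2+(N-1)\Var R]/N^2\leq\E[R^2]/N$. Since $\E R=1-b$, a union bound yields
\[
0\leq\CV_\loc^2-\E\left[\left(\frac{\hat p_N}p-1\right)^2\1_{A_N}\right]=\E\left[\left(\frac{\hat p_\loc}p-1\right)^2\1_{A_N^c}\right]\leq2b^2+2\omega\E[R^2].
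\]
So for fixed $w$ and $\epsilon_2\vee\epsilon_3\vee\epsilon_4\leq\eta$, the expansion~\eqref{main:decomp} also holds for $\E[(\hat p_N/p-1)^2\1_{A_N}]$, with a remainder $\mathcal O_{\eta,\rho,w}(e^{-\la\kappa^2/36})$ uniformly in $N$.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclude}
Under the assumptions of~\cite{WKT}, the Taylor remainder inside $\us_\kappa$ enters the localized error of GeoIS only through the pointwise bound~\eqref{envelope}. Its first half keeps the tilted radius from growing beyond its usual scale. Its second half sets the size of the error, through a variable that depends on the direction alone. The condition $\rho<1$ ensures that the Gaussian density decays faster than $e^{3F}$ grows. Our constant $c_\rho$ diverges as $\rho\uparrow1$, and we make no claim for $\rho\geq1$ or for the variance of the unlocalized estimator. We have not optimized the numerical constants.

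\appendix
\section{Gaussian estimates}\label{app:gauss}

\subsection{The radius}
\begin{proof}[Proof of Lemma~\ref{lma:radius}]
Let $K=\E\,e^{f(S)}$, which lies in $[1,\infty)$ by~\eqref{chi}. Define the tilted expectation $\E_*[\,\cdot\,]=K^{-1}\E[\,\cdot\;e^{f(S)}]$, and put $\delta=(1-\rho)/4$, so that $\rho/2+\delta=(1-2\delta)/2$. By Jensen's inequality, $K\geq1$, the first bound on $f$, and~\eqref{chi},
\[
\bigl(\E_*e^{\delta S}\bigr)^d\leq\E_*e^{\delta Sd}\leq\E\,e^{(1-2\delta)\chi_d^2/2}=(2\delta)^{-d/2}.
\]
Since $1+s^2\leq2\delta^{-2}e^{\delta s}$ for $s\geq0$, it follows that $\E_*[1+S^2]\leq\sqrt2\,\delta^{-5/2}=:c_\rho$. Jensen's inequality and the second bound on $f$ now give
\[
K^{-1}=\E_*e^{-f(S)}\geq e^{-\E_*f(S)}\geq e^{-c_\rho m}.\qedhere
\]
\end{proof}

\subsection{The direction}
\begin{proof}[Proof of Lemma~\ref{lma:direction}]
Write $P(z)=T[z,z,z]$ with $T$ symmetric and trilinear. For unit vectors $u,v$, the identity $6T[u,u,v]=P(u+v)-P(u-v)-2P(v)$ gives $|T[u,u,v]|\leq3\tau$. So for every $u\in\R^d$, the linear form $T[u,u,\cdot\,]$ has norm at most $3\tau\|u\|^2$.

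Let $Z\sim\N(0_d,I_d)$ and $Z'\sim\N(0_d,2I_d)$ be independent. The jointly Gaussian vectors
\[
A=Z+Z'\sim\N(0_d,3I_d),\qquad B=Z-\tfrac12Z'\sim\N(0_d,\tfrac32I_d)
\]
are uncorrelated, hence independent. When $T[A,A,B]$ is expanded, the terms $T[Z,Z',Z']$ cancel:
\[
T[A,A,B]=P(Z)+\tfrac32T[Z,Z,Z']-\tfrac12P(Z').
\]
The last two terms are odd in $Z'$, so $P(Z)=\E\bigl[T[A,A,B]\mid Z\bigr]$. Given $A$, the variable $T[A,A,B]$ is a centered Gaussian with standard deviation at most $3\sqrt{3/2}\,\tau\|A\|^2\leq4\tau\|A\|^2$. Also, $\|A\|^2$ has the law of $3\|Z\|^2$. By independence of $\|Z\|$ and $Z/\|Z\|$, followed by Jensen's inequality,
\[
\E\|Z\|^{3k}\;\E|P(\Theta)|^k=\E|P(Z)|^k\leq\E\bigl|T[A,A,B]\bigr|^k\leq\E\|Z\|^{2k}\;\E|12\tau\xi|^k.
\]
To finish, note that $\E\|Z\|^{3k}\geq(\E\|Z\|^{2k})^{3/2}\geq d^{k/2}\,\E\|Z\|^{2k}$, again by Jensen's inequality.
\end{proof}

\end{document}
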